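\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cI{\mathcal I}
\newcommand\cK{\mathcal K}
\newcommand\cL{\mathcal L}
\newcommand\cP{\mathcal P}
\newcommand\cQ{\mathcal Q}
\newcommand\cS{\mathcal S}
\newcommand\bone{\mathbf 1}
\newcommand\pa{\partial}
\newcommand\e{\epsilon}

\begin{document}

\title{Concavity and square-root growth of the price impact in options' markets in the Almgren-Chriss model}
\author{Claude}
\date{Autonomous unpublished manuscript}
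\maketitle

\begin{abstract}
In this paper, we study how the price impact in an option's market depends on the size of the order. The option is quoted at the marginal exponential-utility indifference price of a market maker who hedges in the Almgren-Chriss model, with Bachelier prices and linear temporary impact $\eta$. For a digital call, and for all values of the parameters, we prove that the impact of a purchase is concave in its size if and only if the initial quote is at least one half, and that the impact integrated over the strikes is always concave. The proof determines the sign of a third derivative of the log-value function by a reflection argument. As $\eta\to0$, the impact of a digital call is equivalent, uniformly in the order size, to a shift of the strike. This shift is concave, linear for small orders, and proportional to the square root of the size for large ones. For every Lipschitz payoff that is constant near $\pm\infty$, and for orders of size $O(\eta^{-1/2})$, the strike-integrated impact is also asymptotic to a concave function. Its slope is twice the kinetic energy of a system of sticky particles.
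\end{abstract}

\section{Introduction}

This paper deals with the shape of the price impact in a derivatives market. A market maker with exponential utility quotes a European option and hedges it in an underlying asset that follows the Almgren-Chriss model \cite{AC}. A client's order changes her inventory of options, and with it her marginal indifference price. Ekren and Nadtochiy \cite{EN} identified this mechanism and computed its leading order as the impact coefficient $\eta$ of the underlying vanishes. For a fixed inventory and a Lipschitz payoff with Lipschitz derivative, they found that the impact in the option's market is linear.

Measured price impact, on the other hand, is concave. It is close to a square root in options' markets \cite{TEB,Said}, and a crossover from a linear to a square-root regime has been documented for stocks \cite{BBLB}. We therefore ask whether the impact curve of \cite{EN} is concave, and how it grows, when the impact in the underlying is exactly linear. Convex duality only shows that the curve is increasing. Its concavity is a statement about a third derivative of the log-value function.

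The hedging problem was posed in \cite{GuP} and analyzed in \cite{EN}, and it was solved explicitly for quadratic payoffs in \cite{Dol}. The closest results on large positions are those of \cite{DM,DD}. They show, for Lipschitz payoffs and positions of order $\eta^{-1/2}$, that the indifference price converges to the frictionless price of a sup-convolution of the payoff. These works do not address concavity in the order size. General second-order expansions of indifference prices in the order size are given in \cite{BK}. For digital options, \cite{PST} shows that the usual liquidity expansion of super-hedging costs breaks down. In the replication model of \cite{ISB}, the option's order book inherits concavity from concave execution costs in the underlying, while \cite{Nad} derives concave impact from market microstructure. In the present paper, the concavity is created by optimal hedging alone.

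Our main result, Theorem \ref{th:concave}, concerns digital calls and involves no asymptotics. The impact of a purchase is concave in its size exactly when the initial quote is at least $1/2$. The impact integrated over the strikes is concave in all cases, and the corresponding average impact has elasticity between $1/2$ and $1$.

To prove this, we first reduce the hedging problem to a one-dimensional equation, which has the form of the Parisi equation of spin glass theory. The theorem then becomes an inequality of Griffiths-Hurst-Sherman type \cite{GHS} for a step initial condition. We borrow several tools from that field: the control representation and the approximation by step functions \cite{AuC,JT}, and the propagation of shape properties from one step to the next \cite{Pan,Ho,Lop}. Our use of the quote as a space variable is analogous to the magnetization coordinate of \cite{Lop}. Those works treat even, convex data and the dependence on the space variable or on the order parameter. We need the dependence on the height of a step, which has no reflection symmetry. The substitutes for symmetry are the inequality in Lemma \ref{le:skew} and the identity in Lemma \ref{le:third}.

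We also describe the impact curve as $\eta\to0$. Theorem \ref{th:sqrt} shows that the impact of a digital call is equivalent to a shift of its strike, uniformly over all order sizes. The shift is given by a concave function that passes from linear to square-root growth. Theorem \ref{th:sticky} treats every Lipschitz payoff that is constant near $\pm\infty$, such as call spreads and butterflies, for orders of size $O(\eta^{-1/2})$. The strike-integrated impact is then asymptotic to a concave function, whose tangent at the origin is the linear law of \cite{EN}. Its concavity expresses the loss of kinetic energy in inelastic collisions.

Concavity at a fixed $\eta$ is proved for digital options only, and unbounded payoffs are not treated. The empirical studies above concern metaorders in stocks and vanilla options, and we do not claim to explain them.

The paper has the following structure. Section \ref{se:concave} contains the reduction and the proof of Theorem \ref{th:concave}. Section \ref{se:small} contains Theorems \ref{th:sqrt} and \ref{th:sticky}. Two lemmas are proved in the appendices.

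\section{Indifference price and the concavity of price impact}\label{se:concave}

Fix $t<T$, $\sigma,\eta,\gamma>0$ and $l\geq0$. Let $S_v=s+\sigma(W_v-W_t)$, where $W$ is a Brownian motion, and let $\pi_v=\pi+\int_t^v\nu_rdr$. The trading rate $\nu$ is progressively measurable in the filtration of $S$ and satisfies $\EE\int_t^T\nu_r^2dr<\infty$. As in \cite{EN}, a market maker with cash $x$ and $Q$ options has the value function
$$
\hat V=\sup_\nu\EE\Big[-\exp\Big(-\gamma\Big(x+\pi s+\int_t^T\pi_rdS_r-\eta\int_t^T\nu_r^2dr-\frac l2\pi_T^2+QH(S_T)\Big)\Big)\Big].
$$
Her marginal indifference price is $p^*(t,s,\pi,Q)=\pa_Q\hat V/\pa_x\hat V$, and the frictionless price is $P(t,s)=\EE H(S_T)$.

\begin{ass}\label{ass:1}
$H$ is bounded, Borel, and continuous almost everywhere.
\end{ass}

\begin{definition}
The price impact of a client's purchase of $z$ options, and the strike-integrated impact, are
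$$
I(z):=p^*(t,s,\pi,-z)-p^*(t,s,\pi,0),\qquad \bar I(z):=\int_\RR I(z)\,ds.
$$
\end{definition}

The model is translation invariant, so integrating over $s$ is the same as integrating over the translates of the payoff. A client who trades at indifference prices pays $\int_0^zI$ in excess of the initial quote. We use the constants
$$
\kappa:=\sqrt{\frac{\gamma\sigma^2}{2\eta}},\quad c:=\sqrt{2\eta\gamma\sigma^2},\quad \xi:=\sqrt{\frac c\gamma}=\frac{\sigma}{\sqrt\kappa},\quad\lambda:=\frac lc,\quad\tau:=\kappa(T-t).
$$
We write $n_r$ for the centered Gaussian density with variance $r$ and $\cP_r$ for the convolution with $n_r$. We set $n=n_1$ and denote by $N$ its distribution function. Finally,
$$
\cQ_Rg(y):=\sup_{y'}\big\{g(y')-(y-y')^2/(2R)\big\}.
$$

\subsection{One-dimensional representation of the value function}

Let $D(r)=\cosh r+\lambda\sinh r$, and define
$$
A:=\frac{D'}D,\qquad b:=\frac{D'-\lambda}{D},\qquad \rho=\rho_\lambda:=1-b^2,\qquad R(r):=\int_0^r\rho.
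$$
Then
\begin{equation}\label{eq:ode}
A'=1-A^2,\quad A(0)=\lambda,\qquad b'=1-Ab,\quad b(0)=0.
\end{equation}
We have $D^2b'=1-\lambda^2+\lambda D'\geq1$ and $\tanh(r/2)\leq b(r)\leq\tanh r$. Hence $\rho$ is decreasing, and
\begin{equation}\label{eq:rho}
\cosh^{-2}r\leq\rho(r)\leq\cosh^{-2}(r/2),\qquad \bar R_\lambda:=R(\infty)=\frac{1+2\lambda}{1+\lambda}.
\end{equation}
The last formula follows from $\rho=A'+2\lambda D'/D^2-\lambda^2/D^2$ and $(\sinh/D)'=D^{-2}$. We include $\lambda=\infty$ by setting $\rho_\infty(r)=\cosh^{-2}(r/2)$ and $\bar R_\infty=2$.

We also use \emph{step functions} $\rho$ on $[0,\tau]$. These are equal to $m_k$ on $(\tau_{k-1},\tau_k]$, where
$$
0=\tau_0<\dots<\tau_J=\tau,\qquad 1\geq m_1\geq\dots\geq m_J>0=:m_{J+1}.
$$
For either type of $\rho$, and for a standard Brownian motion $B$, define
\begin{equation}\label{eq:S}
\cS_rg(y)=\cS^\rho_rg(y):=\sup_\beta\EE\Big[g\Big(y+B_r+\int_0^r\beta_vdv\Big)-\int_0^r\frac{\beta_v^2}{2\rho(r-v)}dv\Big].
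\end{equation}
The supremum is over bounded progressively measurable $\beta$.

\begin{lemma}\label{le:S}
Let $g$ satisfy Assumption \ref{ass:1}, and let $f(r)=\cS_rg$.
\begin{enumerate}
\item[(i)] If $g\in C_b^\infty$, then $f$ has bounded $y$-derivatives of all orders on $[0,\tau]\times\RR$, and it solves
\begin{equation}\label{eq:pde}
f_r=\tfrac12f_{yy}+\tfrac12\rho(r)f_y^2,\qquad f(0)=g.
\end{equation}
If $\rho$ is a step function, then, for every $g$,
\begin{equation}\label{eq:CH}
e^{m_kf(r)}=\cP_{r-\tau_{k-1}}e^{m_kf(\tau_{k-1})},\qquad r\in(\tau_{k-1},\tau_k].
\end{equation}
\item[(ii)] If $(1+\e)^{-1}\leq\hat\rho/\rho\leq1+\e$, then $|\cS_\tau^{\hat\rho}g-\cS^\rho_\tau g|\leq2\e\|g\|_\infty$.
\item[(iii)] The map $q\mapsto\cS_\tau(qg)(y)$ is convex and continuously differentiable. Its derivative at $0$ is $\cP_\tau g(y)$.
\item[(iv)] For $0<\delta\leq\tau$, we have $\cP_{\tau-\delta}\cQ_{R(\delta)}\cP_\delta g\leq\cS_\tau g\leq\cP_\tau\cQ_{R(\tau)}g$.
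\end{enumerate}
\end{lemma}

\begin{proof}
(i) For smooth $g$, Duhamel's formula gives a local solution of \eqref{eq:pde}. The maximum principle gives $|f_y|\leq\|g'\|_\infty$, so the solution is global, with bounded derivatives. It\^o's formula identifies it with \eqref{eq:S}, the optimal control being $\rho f_y$. Formula \eqref{eq:CH} is the Cole-Hopf transformation.

For general $g$, there are uniformly bounded $g_j^\pm\in C_b^\infty$ with $g_j^-\leq g\leq g_j^+$ and $g_j^\pm\to g$ a.e. The operator $\cS$ is monotone, and the recursion \eqref{eq:CH} is continuous under bounded a.e.\ convergence. Thus \eqref{eq:CH} holds for $g$.

(ii) The value \eqref{eq:S} increases with $\rho$, and $\cS^{a\rho}g=a^{-1}\cS^\rho(ag)$ for $a>0$. It remains to use that $\cS$ is a contraction in the supremum norm.

(iii) Let $\rho$ be a step function, and let $\phi_k,\psi_k$ be the first two $q$-derivatives of $\cS_{\tau_k}(qg)$. Differentiating \eqref{eq:CH}, we get
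$$
\phi_k=\cK\phi_{k-1},\qquad\psi_k=\cK\psi_{k-1}+m_k(\cK\phi_{k-1}^2-\phi_k^2),
$$
where $\cK$ is a Markov kernel that is Gaussian for $q=0$. By induction, $0\leq\psi_k\leq\|g\|^2_\infty-\phi_k^2$. For $\rho=\rho_\lambda$, we pass to the limit by (ii).

(iv) The upper bound follows from $\int\beta^2/\rho\geq(\int\beta)^2/R(\tau)$. For the lower bound, take $\beta=0$ before time $\tau-\delta$. After that time, take $\beta_v=\rho(\tau-v)\Delta/R(\delta)$, where $\Delta$ is an arbitrary bounded Borel function of $B_{\tau-\delta}$.
\end{proof}

By a \emph{step approximation} of $\rho_\lambda$ we mean step functions $\rho^\e$ with $\rho_\lambda\leq\rho^\e\leq(1+\e)\rho_\lambda$ on $[0,\tau]$, where $\e\to0$. Along such an approximation $\cS_\tau(qg)$ converges, and so does its first $q$-derivative, by convexity. Part (ii) also shows that $\cS_\tau g_j^\pm\to\cS_\tau g$ for $\rho=\rho_\lambda$.

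\begin{proposition}\label{pr:red}
Let Assumption \ref{ass:1} hold, and set $y=(s-cb(\tau)\pi)/\xi$. Then
$$
\hat V=-\exp\Big(-\gamma(x+\pi s)+\tfrac12\gamma cA(\tau)\pi^2+\cS_\tau\big[-\gamma QH(\xi\,\cdot)\big](y)\Big).
$$
In particular, $p^*(t,s,\pi,-z)=\pa_q\cS_\tau[qH(\xi\,\cdot)](y)$ at $q=\gamma z$.
\end{proposition}

\begin{proof}
Both sides are monotone in the payoff $QH$, so we may assume that $g:=-\gamma QH(\xi\,\cdot)$ belongs to $C_b^\infty$. Measure time, price and inventory in the units $1/\kappa$, $\xi$ and $1/(\gamma\xi)$. Then $S$ is a standard Brownian motion on $[0,\tau]$, and we have to minimize $\EE e^{C(\nu)+g(S_\tau)}$, where
$$
C(\nu)=\frac12\int_0^\tau\nu_v^2dv+\frac\lambda2\pi_\tau^2-\int_0^\tau\pi_vdS_v.
$$
Let $f(r)=\cS_rg$ and $w(r,s,\pi)=\frac12A(r)\pi^2+f(r,s-b(r)\pi)$. By \eqref{eq:ode} and \eqref{eq:pde},
$$
w_r=\tfrac12w_{ss}+\tfrac12(w_s-\pi)^2-\tfrac12w_\pi^2,\qquad w(0,s,\pi)=\tfrac\lambda2\pi^2+g(s).
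$$
In what follows, the coefficients at time $v$ are evaluated at $r=\tau-v$, and $f_y$ is evaluated at $S_v-b\pi^*_v$. The feedback rule $\nu^*=-w_\pi=bf_y-A\pi^*$ defines a bounded strategy.

Set $w_0=w(\tau,S_0,\pi_0)$. By It\^o's formula, $\exp(C(\nu^*)+g(S_\tau)-w_0)$ is the stochastic exponential of $\int(f_y-\pi^*)dS$, whose integrand is bounded. It is therefore the density of a probability $\QQ$, under which $S$ has drift $f_y-\pi^*$. The process $S-b\pi^*$ has $\QQ$-drift
$$
f_y-\pi^*+b'\pi^*-b\nu^*=\rho f_y.
$$
Differentiating \eqref{eq:pde} in $y$, we see that $f_y$ is a $\QQ$-martingale. Consequently, $M:=S+\nu^*$ has drift
$$
f_y-\pi^*-b'f_y+A'\pi^*-A\nu^*=0.
$$
So $M$ is a $\QQ$-martingale with bounded volatility, and $M_\tau=S_\tau-\lambda\pi^*_\tau$.

For any admissible $\nu$, convexity and integration by parts give
$$
C(\nu)-C(\nu^*)\geq\int_0^\tau(\nu_v-\nu_v^*)(M_v-M_\tau)dv.
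$$
The right-hand side is $\QQ$-integrable, because $d\QQ/d\PP$ and $\sup|M|$ have all moments. Its mean is zero. Jensen's inequality now yields
$$
\EE e^{C(\nu)+g(S_\tau)}=e^{w_0}\EE^\QQ e^{C(\nu)-C(\nu^*)}\geq e^{w_0},
$$
with equality for $\nu=\nu^*$.
\end{proof}

\begin{remark}
Shifts of the spot price by a multiple of the inventory appear in the asymptotically optimal strategies of \cite{DM,DD}. Here the shift is exact, at the cost of the quadratic term in \eqref{eq:pde}. Since $\rho$ is monotone with values in $[0,1]$, equation \eqref{eq:pde} is a Parisi equation, and \eqref{eq:S} is the representation of \cite{AuC,JT}.
\end{remark}

\subsection{Sensitivities with respect to the order size}

Let now $H=\bone_{(K,\infty)}$. We set
$$
f(r,y;q):=\cS_r(q\bone_{(0,\infty)})(y),\qquad\phi:=f_q,\qquad\Pi:=f-qN(y/\sqrt r).
$$
By Proposition \ref{pr:red},
\begin{equation}\label{eq:I}
I(z)=\Pi_q(\tau,y;\gamma z),\qquad y=(s-K-cb(\tau)\pi)/\xi.
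\end{equation}
Reflection gives $\Pi(r,y;-q)=\Pi(r,-y;q)$, so it suffices to consider $q\geq0$.

\emph{Throughout this subsection, $q\geq0$ and $\rho$ is a step function.} By \eqref{eq:CH}, $f$ is smooth on each step, and $0\leq f\leq q$. Let
$$
\cL:=\pa_r-\tfrac12\pa_{yy}-\rho f_y\pa_y,
$$
so that $\cL\phi=\cL f_y=0$. A bounded solution of $\cL u=0$ satisfies $u(r)=\cK_{r,r'}u(r')$ for $r'\leq r$. Within the $k$-th step, the Markov kernel $\cK_{r,r'}$ is
$$
\cK_{r,r'}g=e^{-m_kf(r)}\cP_{r-r'}\big(e^{m_kf(r')}g\big),
$$
and across steps it is defined by composition.

\begin{lemma}\label{le:gauss}
For $g\geq0$, we have $e^{-q}\cP_{r-r'}g\leq\cK_{r,r'}g\leq e^q\cP_{r-r'}g$. Moreover, for $0\leq\delta<\tau$,
\begin{align}
&\frac{\phi(r,y)}{N(y/\sqrt r)}\in[e^{-q},e^q],\qquad\frac{1-\phi(r,y)}{N(-y/\sqrt r)}\in[e^{-q},e^q],\label{eq:tails}\\
&\Pi(\tau,y)-\cP_{\tau-\delta}\Pi(\delta)(y)\in[e^{-4q},e^{4q}]\cdot\frac{q^2}2\int_\delta^\tau\rho(r)n_{2r}(0)n_{\tau-r/2}(y)dr.\label{eq:duh}
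\end{align}
The bounds \eqref{eq:tails} and \eqref{eq:duh} also hold for $\rho=\rho_\lambda$.
\end{lemma}

\begin{proof}
The kernel $\cK_{r,r'}$ is an expectation over Brownian paths with weight $\exp\sum_km_k(f^{k-1}-f^k)$, where the $f^k\in[0,q]$ are the values of $f$ at consecutive grid times. Since $(m_k)$ is monotone, summation by parts shows that the exponent lies in $[-q,q]$. This gives the first claim, and \eqref{eq:tails} follows from $\phi(r)=\cK_{r,0}\bone_{(0,\infty)}$.

On the first step,
\begin{equation}\label{eq:first}
e^{m_1f}=1+(e^{m_1q}-1)N(y/\sqrt r),\qquad f_y=\frac{e^{m_1q}-1}{m_1}\,e^{-m_1f}n_r.
\end{equation}
Applying $\cK$ to $f_y$, we get $qe^{-2q}n_r\leq f_y\leq qe^{2q}n_r$ for all $r\in(0,\tau]$. By Duhamel's formula, the left-hand side of \eqref{eq:duh} equals $\frac12\int_\delta^\tau\rho\,\cP_{\tau-r}(f_y^2)dr$. It remains to use $n_r^2=n_{2r}(0)n_{r/2}$. The last statement follows by step approximation.
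\end{proof}

Differentiating the kernel, we see that $(r-\tau_{k-1})\phi_y(r,y)$ is the covariance of the identity and of $\phi(\tau_{k-1})$ under $\cK_{r,\tau_{k-1}}(y,\cdot)$. By induction, $\phi_y>0$. Hence $\phi(r,\cdot)$ has a smooth inverse $Y(r,\cdot):(0,1)\to\RR$, and we can use the quote $p=\phi$ as the space variable.

For any function $u$, write $\tilde u(r,p):=u(r,Y(r,p))$, and let $h:=\widetilde{\phi_y}=1/Y_p$. Since $\cL\phi=0$, the chain rule gives
\begin{equation}\label{eq:hodo}
\widetilde{\cL u}=\tilde u_r-\tfrac12h^2\tilde u_{pp}.
\end{equation}
Suppose that $r'>0$ and $u(r)=\cK_{r,r'}g$, where $g$ is continuous and vanishes at infinity. Lemma \ref{le:gauss} then shows that $\tilde u$ extends continuously to $[r',\tau]\times[0,1]$, with zero values at $p=0,1$.

Let $\cC$ be the cone of continuous concave functions $\Theta$ on $[0,1]$ such that
$$
\Theta(0)=\Theta(1)=0,\qquad\Theta(p)\leq\Theta(1-p)\quad\text{for }p\leq1/2.
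$$
The following maximum principle is proved in Appendix A.

\begin{lemma}\label{le:mp}
Let $G$ be continuous on $[r_0,r_1]\times[0,1]$, vanish at $p=0,1$, and solve $G_r=aG_{pp}$ classically on $(r_0,r_1]\times(0,1)$, with $a\geq0$.
\begin{enumerate}
\item[(i)] If $G(r_0)$ is concave, then so is every $G(r)$.
\item[(ii)] If $G(r_0)\in\cC$ and $a(r,p)\geq a(r,1-p)$ for $p\leq1/2$, then every $G(r)$ belongs to $\cC$.
\end{enumerate}
\end{lemma}

The next lemma says that a low quote is more volatile than the complementary high quote.

\begin{lemma}\label{le:skew}
For $0<r\leq\tau$ and $0<p\leq1/2$, we have $h(r,p)\geq h(r,1-p)$.
\end{lemma}

\begin{proof}
Let $V:=\widetilde{f_y}\geq0$. On the first step, \eqref{eq:first} shows that $V=r^{-1/2}V_0(p)$, so that $\frac12h^2V_{pp}=V_r\leq0$. By Lemma \ref{le:mp}(i), $V(r,\cdot)$ is concave for all $r$. Thus $\bar V(r,p):=V(r,p)+V(r,1-p)$ is nondecreasing in $p\in(0,1/2]$.

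Let $\Sigma(r,p):=Y(r,p)+Y(r,1-p)$. Since $\Sigma_p=1/h(r,p)-1/h(r,1-p)$, we have to show that $\Sigma$ is nonincreasing in $p\in(0,1/2]$.

By \eqref{eq:tails}, for small $p$, both $Y(r,p)$ and $-Y(r,1-p)$ lie in
$$
\sqrt r\,\big[N^{-1}(e^{-q}p),\,N^{-1}(e^qp)\big].
$$
The length of this interval tends to zero as $p\to0$, uniformly in $r\leq\tau$. The same bounds give $|Y|\leq C\sqrt r$ for $p$ in compact subsets of $(0,1)$. Hence $\Sigma$ extends continuously to $[0,\tau]\times[0,1/2]$, and it vanishes for $r=0$ and for $p=0$.

Applying \eqref{eq:hodo} to $u=y$ gives $Y_r=\frac12h^2Y_{pp}-\rho V$. At a point where $\Sigma_p=0$ we have $h(r,p)=h(r,1-p)$, and therefore
\begin{equation}\label{eq:crit}
\Sigma_r=\tfrac12h^2\Sigma_{pp}-\rho\bar V.
\end{equation}
Suppose that, for some $\e>0$, the function $\Sigma(r,p_2)-\Sigma(r,p_1)-\e r$ has a positive maximum over $r\in[0,\tau]$ and $0\leq p_1\leq p_2\leq1/2$. At this maximum, $r>0$ and $p_1<p_2$.

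The point $p_2$ is a local maximum of $\Sigma(r,\cdot)$. This also holds if $p_2=1/2$, because $\Sigma$ is symmetric. By \eqref{eq:crit}, $\Sigma_r(r,p_2)\leq-\rho\bar V(r,p_2)$. If $p_1>0$, it is a local minimum, and
$$
\Sigma_r(r,p_1)\geq-\rho\bar V(r,p_1)\geq-\rho\bar V(r,p_2).
$$
If $p_1=0$, then $\Sigma_r(r,p_1)=0$. In both cases, the left $r$-derivative of the maximized function is at most $-\e$, which is impossible at a maximum.
\end{proof}

\begin{lemma}\label{le:cone}
Let $\Theta\in\cC$ and $\tau_1\leq r'\leq r\leq\tau$.
\begin{enumerate}
\item[(i)] $\cK_{r,r'}[\Theta(\phi(r'))]=\hat\Theta(\phi(r))$ for some $\hat\Theta\in\cC$.
\item[(ii)] The function $u=\cK_{\tau,r'}[(1-2\phi(r'))\Theta(\phi(r'))]$ satisfies
$$
\tilde u(\tau,p)\leq0\quad\text{and}\quad\tilde u(\tau,p)+\tilde u(\tau,1-p)\leq0,\qquad\text{for }p\geq1/2.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:hodo} and Lemmas \ref{le:mp} and \ref{le:skew}, applied on each step.

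For (ii), let $(y_v)$, $0\leq v\leq\tau-r'$, be the diffusion with unit volatility and drift $(\rho f_y)(\tau-v,\cdot)$. Its transition kernels are the $\cK$'s. The process $p_v:=\phi(\tau-v,y_v)$ is a martingale with volatility $h(\tau-v,p_v)$, and it has a smooth density for $v>0$. Given $p\geq1/2$, we start it either from $\delta_p$ or from $\frac12(\delta_p+\delta_{1-p})$. In both cases we must show that $\EE[(1-2p_v)\Theta(p_v)]\leq0$ at $v=\tau-r'$.

Define
$$
\cG(p,k):=p(1-k)-(p-k)^+,\qquad\Gamma(v,k):=\EE\,\cG(p_v,k).
$$
For both initial laws, $\Gamma(0,\cdot)\in\cC$. By Tanaka's formula, $\Gamma$ solves Dupire's equation $\Gamma_v=\frac12h^2(\tau-v,k)\Gamma_{kk}$. Lemmas \ref{le:mp} and \ref{le:skew} give $\Gamma(v,\cdot)\in\cC$ for all $v$.

Let $\Theta_s(p)=\frac12(\Theta(p)+\Theta(1-p))$. Since $\Theta\in\cC$, we have $(1-2p)\Theta\leq(1-2p)\Theta_s$ on $[0,1]$. The right-hand side is odd about $1/2$ and vanishes at $0$. It is concave on $[0,1/2]$, because $\Theta_s$ is concave and nondecreasing there.

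For $k<1/2$, the function $\cG(\cdot,k)-\cG(\cdot,1-k)$ is the odd extension of the Green function of $[0,1/2]$. Hence there is a nonnegative measure $\mu$ on $(0,1/2)$ such that
$$
(1-2p)\Theta_s(p)=\int\big(\cG(p,k)-\cG(p,1-k)\big)\mu(dk),\qquad p\in[0,1].
$$
For each $p$ the integrand has a constant sign, so Fubini's theorem applies. We obtain
$$
\EE[(1-2p_v)\Theta(p_v)]\leq\int\big(\Gamma(v,k)-\Gamma(v,1-k)\big)\mu(dk)\leq0.\qedhere
$$
\end{proof}

We now write the third derivative of $f$ as a positive combination of terms covered by Lemma \ref{le:cone}(ii). Set
$$
\psi:=f_{qq},\qquad\chi:=f_{qqq},\qquad\omega:=\phi(1-\phi),\qquad d_k:=m_k-m_{k+1}\geq0.
$$

\begin{lemma}\label{le:third}
We have
\begin{equation}\label{eq:third}
\psi(\tau)=\sum_{k=1}^Jd_k\cK_{\tau,\tau_k}\omega(\tau_k),\qquad\chi(\tau)=\sum_{k=1}^Jd_k\cK_{\tau,\tau_k}\big[(1-2\phi(\tau_k))\theta_k\big],
\end{equation}
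where
$$
\theta_k:=\Big(m_k-\frac{m_{k+1}}2\Big)\omega(\tau_k)+\frac32\sum_{j<k}d_j\cK_{\tau_k,\tau_j}\omega(\tau_j).
$$
\end{lemma}

\begin{proof}
On a step where $\rho=m$, differentiating \eqref{eq:pde} in $q$ gives $\cL\psi=m\phi_y^2$ and $\cL\chi=3m\phi_y\psi_y$. Since $\cL\phi=0$, we also have
\begin{align*}
&\cL\omega=\phi_y^2,\qquad\cL[(1-2\phi)\omega]=3(1-2\phi)\phi_y^2,\\
&\cL[(1-2\phi)\psi]=m(1-2\phi)\phi_y^2+2\phi_y\psi_y.
\end{align*}
Therefore $\cL$ annihilates the bounded functions
$$
U:=\psi-m\omega,\qquad Z:=\chi-\tfrac32m(1-2\phi)\psi+\tfrac12m^2(1-2\phi)\omega.
$$
On the first step, \eqref{eq:first} gives $\psi=m_1\omega$ and $\chi=m_1^2(1-2\phi)\omega$, so $U=Z=0$ there.

At $\tau_k$, the coefficient $m$ changes from $m_k$ to $m_{k+1}$. Then $U$ jumps by $d_k\omega$, which gives
$$
\psi(\tau_k)=m_k\omega(\tau_k)+\sum_{j<k}d_j\cK_{\tau_k,\tau_j}\omega(\tau_j).
$$
The function $Z$ jumps by
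$$
d_k(1-2\phi)\big(\tfrac32\psi-\tfrac12(m_k+m_{k+1})\omega\big)=d_k(1-2\phi)\theta_k.
$$
After the last jump, $m=0$, so that $U=\psi$ and $Z=\chi$. Summing the propagated jumps gives \eqref{eq:third}.
\end{proof}

\subsection{Concavity of the price impact}

We return to $\rho=\rho_\lambda$, and we set
$$
F_{\lambda,\tau}(q):=\int_\RR\Pi(\tau,y;q)dy,\qquad\Phi_{\lambda,\tau}(q):=\int_\RR\Pi_q(\tau,y;q)dy.
$$
These integrals are finite by \eqref{eq:tails}, and $F'_{\lambda,\tau}=\Phi_{\lambda,\tau}$. By \eqref{eq:I}, $\bar I(z)=\xi\Phi_{\lambda,\tau}(\gamma z)$.

\begin{theorem}\label{th:concave}
Let $H=\bone_{(K,\infty)}$, and let $\sigma,\eta,\gamma>0$, $l\geq0$, $t<T$ and $s,\pi\in\RR$ be arbitrary.
\begin{enumerate}
\item[(i)] The impact $I$ is strictly increasing, and it is strictly concave on the set $\{z\geq0:\,p^*(t,s,\pi,-z)\geq1/2\}$.
\item[(ii)] $I$ is concave on $[0,\infty)$ if and only if $p^*(t,s,\pi,0)\geq1/2$, that is, $s-cb(\tau)\pi\geq K$. Otherwise, it is strictly convex in a right neighborhood of $0$.
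\item[(iii)] The strike-integrated impact $\bar I$ is odd. It is concave on $[0,\infty)$, and
\begin{equation}\label{eq:23}
\frac12\,\bar I(z)\leq\frac1z\int_0^z\bar I(z')dz'\leq\frac23\,\bar I(z),\qquad z>0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
First let $\rho$ be a step function and $q\geq0$. By Lemma \ref{le:cone}(i), each $\theta_k$ is a function from $\cC$ composed with $\phi(\tau_k)$. Thus Lemma \ref{le:cone}(ii) applies to every term in the expansion \eqref{eq:third} of $\chi$. We keep the last term, in which $d_J=m_J$ and $\theta_J\geq m_J\omega$. This gives, at time $\tau$,
\begin{equation}\label{eq:signs}
\tilde\chi(p)\leq m_J^2(1-2p)p(1-p),\qquad\tilde\chi(p)+\tilde\chi(1-p)\leq0,\qquad\text{for }p\geq1/2.
\end{equation}
Jensen's inequality gives $\cK_{r,r'}\omega(r')\leq\omega(r)$. Hence, by \eqref{eq:third},
\begin{equation}\label{eq:dom}
m_J\omega\leq\psi\leq\omega,\qquad|\chi|\leq\tfrac32\omega.
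\end{equation}

(i) Along a step approximation, $m_J\geq\rho_\lambda(\tau)>0$. By \eqref{eq:tails}, $\phi(\tau,y)$ stays away from $0$ and $1$ for bounded $q$. So \eqref{eq:dom} bounds $\psi$ from below by a positive constant, and the limit $\phi$ is strictly increasing in $q$.

Now let $0\leq q_1<q_2$, with $\phi(\tau,y;q_1)>1/2$. By \eqref{eq:signs}, on $[q_1,q_2]$ the function $\chi$ is bounded from above by a negative constant, uniformly along the approximation. Hence the limit $\phi$ is strictly concave on $[q_1,q_2]$. Continuity extends this to the closed half-line in the statement.

(ii) We have $p^*(t,s,\pi,0)=N(y/\sqrt\tau)$, so the case $y\geq0$ follows from (i). Let $y<0$. For $q=0$, the kernels are Gaussian, and \eqref{eq:third} shows that $\chi(\tau,\cdot\,;0)$ is odd. By \eqref{eq:signs}, $\chi(\tau,y;0)$ is bounded from below by a positive constant along the approximation.

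By Lemma \ref{le:gauss}, each $\cK$ differs from the heat kernel by at most $e^q-1$ in the operator norm on $L^\infty$. Since $\sum d_k\leq1$, formula \eqref{eq:third} gives
$$
|\chi(\tau,y;q)-\chi(\tau,y;0)|\leq Cq,\qquad q\in[0,1],
$$
with a universal constant $C$. Thus $\phi$ is strictly convex for small $q\geq0$.

(iii) Oddness follows by reflection. For a step function, \eqref{eq:dom} and \eqref{eq:tails} allow us to differentiate $\int\Pi_q\,dy$ twice under the integral. By Lemma \ref{le:skew} and \eqref{eq:signs},
$$
\int_\RR\chi\,dy=\int_{1/2}^1\Big(\frac{\tilde\chi(p)}{h(p)}+\frac{\tilde\chi(1-p)}{h(1-p)}\Big)dp\leq\int_{1/2}^1\frac{\tilde\chi(p)+\tilde\chi(1-p)}{h(1-p)}\,dp\leq0.
$$
By dominated convergence, $\Phi_{\lambda,\tau}$ is concave on $[0,\infty)$. As it vanishes at $0$, the first inequality in \eqref{eq:23} follows.

For the second inequality, fix $\theta>1$, and write $\sqrt\theta B=B'+\sqrt{\theta-1}\,B''$ with independent Brownian motions $B'$ and $B''$. Given $B''$, any control $\beta$ in \eqref{eq:S} is adapted to $B'$. The payoff $\bone_{(0,\infty)}$ is invariant under dilations. Multiplying \eqref{eq:S} by $\theta$ and using the control $\sqrt\theta\beta$, we get
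$$
\theta\,\Pi(\tau,y;q)\leq\EE\,\Pi\big(\tau,\sqrt\theta\,y+\sqrt{\theta-1}\,B''_\tau;\theta q\big).
$$
Integration in $y$ gives $\theta^{3/2}F_{\lambda,\tau}(q)\leq F_{\lambda,\tau}(\theta q)$. Differentiating at $\theta=1$, we obtain $\frac32F_{\lambda,\tau}(q)\leq q\Phi_{\lambda,\tau}(q)$.
\end{proof}

\begin{remark}
The fractions $1/2$ and $2/3$ in \eqref{eq:23} are the values for a linear and for a square-root impact. Thus the elasticity of the average impact $z^{-1}\int_0^z\bar I$ always lies in $[1/2,1]$. Theorem \ref{th:sqrt} below shows that neither fraction can be improved. Sales are covered by reflection: the size of their impact is concave if and only if the initial quote is at most $1/2$.
\end{remark}

\section{Small impact asymptotics}\label{se:small}

In this section, $\eta\to0$, while $t,T,s,\pi,\gamma,\sigma$ and $H$ are fixed. Thus $\tau\to\infty$ and $c\to0$. The penalty $l$ may depend on $\eta$.

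We use the following consequence of convexity several times. Let $G_j$ be convex and differentiable, and let $q_j,c_j>0$. Suppose that $G_j(\theta q_j)/c_j\to G(\theta)$ for all $\theta>0$, with $G$ differentiable at $1$. Then
\begin{equation}\label{eq:conv}
q_jG_j'(q_j)/c_j\to G'(1).
\end{equation}

\subsection{Digital options: from linear to square-root impact}

\begin{theorem}\label{th:sqrt}
For each $\lambda\in[0,\infty]$, the limit $\Phi_\lambda:=\lim_{\tau\to\infty}\Phi_{\lambda,\tau}$ exists. It is odd and increasing, and it is concave on $[0,\infty)$. Moreover,
\begin{equation}\label{eq:Phi}
\lim_{q\downarrow0}\frac{\Phi_\lambda(q)}q=\alpha_\lambda:=\int_0^\infty\rho_\lambda(r)n_{2r}(0)dr,\qquad\lim_{q\to\infty}\frac{\Phi_\lambda(q)}{\sqrt q}=\sqrt{2\bar R_\lambda}.
\end{equation}
If $H=\bone_{(K,\infty)}$, $\eta\to0$, and $l/c\to\lambda_0\in[0,\infty]$, then
\begin{equation}\label{eq:unif}
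\sup_{z\neq0}\left|\frac{I(z)}{P\big(t,s+\xi\,\Phi_{\lambda_0}(\gamma z)\big)-P(t,s)}-1\right|\to0.
\end{equation}
\end{theorem}

\begin{proof}
The proof of Theorem \ref{th:concave} uses only that $\rho$ is continuous, nonincreasing and $(0,1]$-valued. It therefore covers $\lambda=\infty$ as well.

Integrating \eqref{eq:duh} in $y$, we see that $F_{\lambda,\tau}(q)$ increases with $\tau$, and that its limit $F_\lambda$ satisfies
$$
F_\lambda(q)\in[e^{-4q},e^{4q}]\cdot\alpha_\lambda q^2/2,\qquad q\geq0.
$$
The function $F_\lambda$ is convex, so $\Phi_{\lambda,\tau}\to F_\lambda'$ outside a countable set. The functions $\Phi_{\lambda,\tau}$ are concave on $(0,\infty)$, so they converge everywhere on it to a continuous concave function. Hence $F_\lambda$ is differentiable, and $F'_\lambda=\Phi_\lambda$. The first limit in \eqref{eq:Phi} follows from \eqref{eq:conv}.

For large $q$, fix $\theta>0$ and let $g=\theta q\bone_{(0,\infty)}$. By Lemma \ref{le:S}(iv),
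\begin{equation}\label{eq:sand}
\cP_{\tau-\delta}\big(\cQ_{R(\delta)}\cP_\delta g-\cP_\delta g\big)\leq\Pi(\tau,\cdot\,;\theta q)\leq\cP_\tau\big(\cQ_{\bar R_\lambda}g-g\big).
\end{equation}
Both expressions in parentheses are nonnegative. For fixed $R$ and $\delta$,
\begin{equation}\label{eq:prof}
\begin{aligned}
q^{-1}(\cQ_Rg-g)(-\sqrt q\,v)&=\Big(\theta-\frac{v^2}{2R}\Big)^+\bone_{\{v\geq0\}},\\
\liminf_{q\to\infty}\,q^{-1}(\cQ_R\cP_\delta g-\cP_\delta g)(-\sqrt q\,v)&\geq\Big(\theta-\frac{v^2}{2R}\Big)^+,\qquad v>0.
\end{aligned}
\end{equation}
For the second line, take $y'=q^{1/4}$ in the definition of $\cQ_R$. We integrate \eqref{eq:sand} over $\RR$, apply Fatou's lemma, and let $\delta\to\infty$. This gives $q^{-3/2}F_\lambda(q)\to\frac23\sqrt{2\bar R_\lambda}$, and \eqref{eq:conv} yields the second limit in \eqref{eq:Phi}. Being concave and unbounded above on $[0,\infty)$, $\Phi_\lambda$ is increasing.

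We turn to \eqref{eq:unif}. Let $d=(s-K)/(\sigma\sqrt{T-t})$ and $q=\gamma z$, and let $y$ be as in \eqref{eq:I}. Then $y/\sqrt\tau\to d$, and the denominator in \eqref{eq:unif} equals
$$
N\big(d+\Phi_{\lambda_0}(q)/\sqrt\tau\big)-N(d).
$$
By reflection, we may take $z>0$. It suffices to show that the ratio tends to $1$ along any sequence $(\eta,z)$ of one of the following four types. We drop the index of the sequence.

\emph{Case 1: $q\to0$.} By \eqref{eq:duh} with $\delta=0$, \eqref{eq:rho}, and dominated convergence,
$$
\sqrt\tau\,q^{-2}\,\Pi(\tau,y;\theta q)\to\alpha_{\lambda_0}n(d)\theta^2/2.
$$
By \eqref{eq:conv}, $I(z)\sim\alpha_{\lambda_0}n(d)q/\sqrt\tau$, as required.

\emph{Case 2: $q\to q_0\in(0,\infty)$.} Fix $q'>0$ and $\delta>0$. As $\lambda\to\lambda_0$, the function $\Pi(\delta,\cdot\,;q')$ converges by Lemma \ref{le:S}(ii). It has an integrable majorant by \eqref{eq:tails}. Therefore
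$$
\sqrt\tau\,\cP_{\tau-\delta}\Pi(\delta,\cdot\,;q')(y)\to n(d)F_{\lambda_0,\delta}(q').
$$
By \eqref{eq:duh} and \eqref{eq:rho}, the left-hand side differs from $\sqrt\tau\,\Pi(\tau,y;q')$ by at most $C(q')\int_\delta^\infty e^{-r}r^{-1/2}dr$. Letting $\delta\to\infty$, we get $\sqrt\tau\,\Pi(\tau,y;q')\to n(d)F_{\lambda_0}(q')$. By convexity, $\sqrt\tau\,I(z)\to n(d)\Phi_{\lambda_0}(q_0)$.

\emph{Case 3: $q\to\infty$ and $\e:=\sqrt{q/\tau}\to\e_0<\infty$.} We evaluate \eqref{eq:sand} at $y$ and use \eqref{eq:prof}, Fatou's lemma, and $\delta\to\infty$. This gives
$$
\frac{\Pi(\tau,y;\theta q)}{q\e}\to\int_0^\infty\Big(\theta-\frac{v^2}{2\bar R_{\lambda_0}}\Big)^+n(d+\e_0v)dv.
$$
By \eqref{eq:conv},
$$
\frac{I(z)}\e\to\int_0^{\sqrt{2\bar R_{\lambda_0}}}n(d+\e_0v)dv.
$$
By \eqref{eq:Phi}, the denominator divided by $\e$ has the same positive limit.

\emph{Case 4: $q/\tau\to\infty$.} We have $I\leq1-N(y/\sqrt\tau)$, and $I$ is increasing. Case 3, with $\e_0$ arbitrarily large, shows that $I(z)\to1-N(d)$. The denominator has the same limit.
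\end{proof}

Theorem \ref{th:sqrt} exhibits three regimes for a purchase of digital calls.
\begin{enumerate}
\item[i)] If $\gamma z\to0$, the impact is linear: $I(z)\sim\pa_sP(t,s)\,\alpha_{\lambda_0}\sqrt{\gamma c}\;z$.
\item[ii)] If $\gamma z\to\infty$ and $cz\to0$, it follows a square-root law:
$$
I(z)\sim\pa_sP(t,s)\sqrt{2\bar R_{\lambda_0}\,c\,z}.
$$
\item[iii)] For $z$ of order $1/c$ and above, the strike shift still grows like $\sqrt z$, but the quote saturates at $1$.
\end{enumerate}
The crossover from i) to ii) occurs at sizes of order $1/\gamma$, whatever the value of $\eta$. The square-root range thus widens without bound as the underlying becomes more liquid. The convention $l=\bar l\eta$ of \cite{EN} corresponds to $\lambda_0=0$, for which $\bar R_0=1$ and $\alpha_0\approx0.54$. A fixed $l>0$ corresponds to $\lambda_0=\infty$, and it multiplies both the linear and the square-root coefficients by $\sqrt2$.

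\begin{remark}
If $\rho$ is replaced by a constant, then $F_{\lambda,\tau}$ becomes the quenched cumulant generating function of the current of independent Brownian particles. For that function, the exponent $3/2$ was found in \cite{DG}.
\end{remark}

\subsection{Lipschitz payoffs: impact as kinetic energy}

\begin{ass}\label{ass:2}
$H$ is Lipschitz-continuous and not constant, and $H'$ has compact support.
\end{ass}

For $u\geq0$, let $\Lambda_u$ be the convex envelope of $y\mapsto y^2/2-uH(y)$. We call \emph{clusters} the connected components of the open set on which these two functions differ. Let $\cE_u$ be the orthogonal projection in $L^2(\RR)$ that averages a function over each cluster and leaves it unchanged elsewhere. With $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denoting the norm and the inner product of $L^2(\RR)$, define
$$
\cI(u):=\int_0^u\|\cE_vH'\|^2dv.
$$

These objects have a classical meaning \cite{ERS,NS}. Place particles on $\RR$ with unit density, give the particle at $y$ the velocity $-H'(y)$, and let particles stick when they collide. At time $u$, that particle is at $\Lambda_u'(y)$ and has velocity $-\cE_uH'(y)$. Thus $\cI'(u)$ is twice the kinetic energy of the system.

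The next lemma connects $\cI$ with the sup-convolution of the payoff. Its part (i) is a version, for infinite total mass, of facts contained in \cite[Theorem 2.6]{NS}. A direct proof is given in Appendix B.

\begin{lemma}\label{le:sticky}
Let Assumption \ref{ass:2} hold, let $a_u(y):=y-\Lambda_u'(y)$, and let $L=\|H'\|_\infty$.
\begin{enumerate}
\item[(i)] The clusters grow with $u$ and have length at most $4uL$. Moreover, $a_u=\int_0^u\cE_vH'dv$ in $L^2$.
\item[(ii)] For a.e.\ $s$, the supremum defining $\cQ_1(uH)(s)$ has a unique maximizer $\zeta_u(s)$. For every Lipschitz $G$,
$$
\int\big(G(\zeta_u(s))-G(s)\big)ds=\int G'a_u\,dy.
$$
\item[(iii)] The function $\cF(u):=\int(\cQ_1(uH)-uH)ds$ satisfies $\cF'=\cI$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:sticky}
Let Assumption \ref{ass:2} hold, and set $\bar c:=c\bar R_\lambda=c(c+2l)/(c+l)$.
\begin{enumerate}
\item[(i)] For every $z_0>0$, as $\eta\to0$,
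$$
\sup_{l\geq0}\ \sup_{0<z\leq z_0/\sqrt\eta}\left|\frac{\bar I(z)}{\cI(\bar cz)}-1\right|\to0.
$$
\item[(ii)] The function $\cI$ is nondecreasing and concave, and $\cI'(0+)=\|H'\|^2$. It is linear on $[0,u]$ if and only if $y^2/2-uH(y)$ is convex. Finally,
$$
\lim_{u\to\infty}\frac{\cI(u)}{\sqrt u}=\sqrt2\sum_\pm\big(\max H-H(\pm\infty)\big)^{3/2}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (ii). Since the clusters grow, $\|\cE_uH'\|$ is nonincreasing, so $\cI$ is concave. Since their lengths vanish as $u\to0$, we have $\cE_uH'\to H'$ in $L^2$.

If $y^2/2-uH$ is convex, there are no clusters up to time $u$, and $\cI$ is linear on $[0,u]$. Otherwise, there is a cluster at some time $v<u$. The function $H'$ is not a.e.\ constant on it, for then $y^2/2-vH$ would lie below its chord there. Hence $\|\cE_vH'\|<\|H'\|$, and $\cI$ is not linear on $[0,u]$.

For the last claim, the substitution $s=\sqrt u\,v$ and dominated convergence give
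\begin{align*}
u^{-3/2}\cF(u)&\to\sum_\pm\int_0^\infty\Big(\max H-H(\pm\infty)-\frac{v^2}2\Big)^+dv\\
&=\frac{2\sqrt2}3\sum_\pm\big(\max H-H(\pm\infty)\big)^{3/2}.
\end{align*}
It remains to apply \eqref{eq:conv}.

For (i), let $\bar\Pi(z)=\int_0^z\bar I$ and $u=\bar cz$. Proposition \ref{pr:red} and Tonelli's theorem give
$$
\bar\Pi(z)=\frac\xi\gamma\int(\cS_\tau g-\cP_\tau g)dy,\qquad g=\gamma zH(\xi\,\cdot).
$$
Since $\gamma\xi^2=c$, the upper bound in Lemma \ref{le:S}(iv) yields $\bar c\,\bar\Pi(z)\leq\cF(u)$.

In the lower bound, we take $\delta=\sqrt\tau$, and we use the point $\zeta_u(s)$ in the supremum. Set $H_\delta=\cP_{\xi^2\delta}H$ and $E=\frac12\int(\zeta_u(s)-s)^2ds$. By Lemma \ref{le:sticky}(ii),
$$
\bar c\,\bar\Pi(z)\geq u\langle H_\delta',a_u\rangle-\frac{\bar R_\lambda}{R(\delta)}E,\qquad\cF(u)=u\langle H',a_u\rangle-E.
$$
We have $\|a_u\|\leq u\|H'\|$ and $\cF\geq0$, so $E\leq u^2\|H'\|^2$. Therefore
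$$
\bar c\,\bar\Pi(z)\geq\cF(u)-u^2\Big(\|H'\|\,\|H'-H_\delta'\|+\Big(\frac{\bar R_\lambda}{R(\delta)}-1\Big)\|H'\|^2\Big).
$$
The factor multiplying $u^2$ tends to zero, uniformly in $l$. Indeed, $\xi^2\delta\to0$, while $\delta\to\infty$ and \eqref{eq:rho} holds.

By (ii), $\cF(u)/u^2$ is positive and nonincreasing. For $z\leq2z_0/\sqrt\eta$, the variable $u$ stays bounded, because $\bar c\leq2c$. In this range we conclude that
$$
(1-\e)\cF(u)\leq\bar c\,\bar\Pi(z)\leq\cF(u),
$$
where $\e=\e(\eta)\to0$ does not depend on $l$ or $z$.

Finally, let $\theta\in(0,1)$. By convexity of $\bar\Pi$, the value $\bar I(z)$ lies between the difference quotients of $\bar\Pi$ over $[(1-\theta)z,z]$ and $[z,(1+\theta)z]$. By (ii),
$$
\cF(u)\leq u\cI(u),\quad\cI((1+\theta)u)\leq(1+\theta)\cI(u),\quad\cI((1-\theta)u)\geq(1-\theta)\cI(u).
$$
It follows that $|\bar I(z)/\cI(u)-1|\leq\theta+\e/\theta$. We take $\theta=\sqrt\e$.
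\end{proof}

Sales are covered by replacing $H$ with $-H$. For $\pi=0$, the expansion of \cite{EN} reads $I(z)\approx cz\,\EE[H'(S_T)^2]$. Its integral over $s$ is $cz\|H'\|^2$, which is the tangent to $\cI(cz)$ at the origin. By Theorem \ref{th:sticky}, the limiting curve follows this tangent until the first collision, and after that it bends in the concave direction only.

For every monotone payoff satisfying Assumption \ref{ass:2}, the curve $\cI$ eventually follows a square-root law. Its coefficient depends only on the range of the payoff. For example, the call spread $H(s)=\min\{(s-K)^+,w\}$ has a single cluster, and
$$
\cI(u)=wu-\frac{u^2}8\quad\text{for }u\leq2w,\qquad\cI(u)=w\sqrt{2wu}-\frac{w^2}2\quad\text{for }u\geq2w.
$$

\section{Appendix A}

{\bf Proof of Lemma \ref{le:mp}}. Part (i) is a concavity maximum principle in the spirit of \cite{Kor}. Suppose that, for some $\e>0$, the function
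$$
\theta G(r,p_1)+(1-\theta)G(r,p_2)-G(r,p_0)-\e(r-r_0),\qquad p_0=\theta p_1+(1-\theta)p_2,
$$
has a positive maximum over $r\in[r_0,r_1]$, $\theta\in[0,1]$ and $0\leq p_1\leq p_2\leq1$. At this maximum, $r>r_0$ and $p_1<p_0<p_2$. Let $\ell$ be the affine function that agrees with $G(r,\cdot)$ at $p_1$ and $p_2$.

Moving $p_0$ alone, we see that $G-\ell$ has a local minimum at $p_0$. Hence $G_r(r,p_0)\geq0$. If $p_i\in(0,1)$ for $i=1$ or $2$, then $G-\ell$ has a local maximum at $p_i$, for otherwise we could raise the chord at $p_0$ by moving $p_i$. Hence $G_r(r,p_i)\leq0$, and this also holds if $p_i\in\{0,1\}$. The $r$-derivative of the maximized function is thus at most $-\e$, a contradiction.

For (ii), let $\Delta(r,p)=G(r,p)-G(r,1-p)$ for $p\in[0,1/2]$. By (i),
$$
\Delta_r=a(r,p)\Delta_{pp}+\big(a(r,p)-a(r,1-p)\big)G_{pp}(r,1-p)\leq a(r,p)\Delta_{pp}.
$$
The function $\Delta$ vanishes at $p=0$ and $p=1/2$, and it is nonpositive at $r=r_0$. So $\Delta-\e(r-r_0)$ cannot have a positive maximum, and $\Delta\leq0$. \qed

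\section{Appendix B}

{\bf Proof of Lemma \ref{le:sticky}}. The maximizers in $\cQ_1(uH)(s)$ are the points at which $y^2/2-uH(y)$ has a supporting line of slope $s$. They lie within $2uL$ of $s$, and they are equal to $s$ for large $|s|$. The two endpoints of a cluster are maximizers for the same $s$, so its length is at most $4uL$. The maximizer is unique outside a countable set of $s$, and $\zeta_u$ is the generalized inverse of $Z_u:=\Lambda_u'$.

In particular, $a_u$ and $\Delta_u:=y^2/2-uH-\Lambda_u$ are bounded and compactly supported. Fubini's theorem gives (ii):
$$
\int\big(G(\zeta_u(s))-G(s)\big)ds=\int G'(y)\int\big(\bone_{\{\zeta_u(s)>y\}}-\bone_{\{s>y\}}\big)ds\,dy=\int G'a_u\,dy.
$$

To prove (i), let $u<v$. The function $y^2/2-uH$ is a convex combination of $y^2/2-vH$ and $y^2/2$. It therefore has a supporting line wherever $y^2/2-vH$ does. Hence the clusters grow, and $\cE_v\cE_u=\cE_v$.

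The function $\Delta_u$ is nonnegative and Lipschitz, it vanishes outside the clusters, and $\Delta_u'=a_u-uH'$. Thus $\cE_u\Delta_u'=0$, that is, $\cE_ua_u=u\cE_uH'$. Since $Z_u$ is constant on each cluster, $a_v-a_u=Z_u-Z_v$ is constant on the clusters of time $u$. We obtain
\begin{equation}\label{eq:proj}
\cE_u(a_v-a_u)=a_v-a_u,\qquad\cE_v(a_v-a_u)=(v-u)\cE_vH'.
\end{equation}
The nonnegative measure $dZ_u$ is carried by $\{\Delta_u=0\}$. Integrating by parts,
$$
\langle\Delta_v'-\Delta_u',\,Z_v-Z_u\rangle=\int\Delta_v\,dZ_u+\int\Delta_u\,dZ_v\geq0.
$$
This inequality reads $\|a_v-a_u\|^2\leq(v-u)\langle H',a_v-a_u\rangle$. So $u\mapsto a_u$ is Lipschitz in $L^2$, and it is the integral of its a.e.\ defined derivative $\dot a_u$.

At a point of differentiability, the first identity in \eqref{eq:proj}, used from the right, gives $\cE_u\dot a_u=\dot a_u$. The second identity, used from the left, gives $\cE_u\dot a_u=\cE_uH'$. Hence $\dot a_u=\cE_uH'$, and (i) follows because $a_0=0$.

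Finally, the envelope theorem and dominated convergence, together with (ii) and (i), give
$$
\cF'(u)=\int\big(H(\zeta_u(s))-H(s)\big)ds=\langle H',a_u\rangle=\int_0^u\|\cE_vH'\|^2dv,
$$
which is (iii). \qed

\begin{thebibliography}{99}

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. {\em Journal of Risk}, 3(2):5--39, 2001.

\bibitem{AuC} A.~Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. {\em Communications in Mathematical Physics}, 335:1429--1444, 2015.

\bibitem{BK} P.~Bank and D.~Kramkov. A model for a large investor trading at market indifference prices. I: single-period case. arXiv:1110.3224.

\bibitem{BBLB} F.~Bucci, M.~Benzaquen, F.~Lillo, and J.-P. Bouchaud. Crossover from linear to square-root market impact. {\em Physical Review Letters}, 122:108302, 2019.

\bibitem{DG} B.~Derrida and A.~Gerschenfeld. Current fluctuations in one dimensional diffusive systems with a step initial density profile. {\em Journal of Statistical Physics}, 137:978--1000, 2009.

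\bibitem{Dol} Y.~Dolinsky. Duality theory for exponential utility-based hedging in the Almgren-Chriss model. arXiv:2210.03917.

\bibitem{DM} Y.~Dolinsky and S.~Moshe. Utility indifference pricing with high risk aversion and small linear price impact. arXiv:2111.00451.

\bibitem{DD} L.~Dolinskyi and Y.~Dolinsky. Optimal liquidation with high risk aversion and small linear price impact. arXiv:2301.01555.

\bibitem{ERS} W.~E, Yu.~G. Rykov, and Ya.~G. Sinai. Generalized variational principles, global weak solutions and behavior with random initial data for systems of conservation laws arising in adhesion particle dynamics. {\em Communications in Mathematical Physics}, 177:349--380, 1996.

\bibitem{EN} I.~Ekren and S.~Nadtochiy. Utility-based pricing and hedging of contingent claims in Almgren-Chriss model with temporary price impact. {\em Mathematical Finance}, 32(1), 2022. arXiv:1910.01778.

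\bibitem{GHS} R.~B. Griffiths, C.~A. Hurst, and S.~Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. {\em Journal of Mathematical Physics}, 11:790--795, 1970.

\bibitem{GuP} O.~Gu\'eant and J.~Pu. Option pricing and hedging with execution costs and market impact. {\em Mathematical Finance}, 27(3):803--831, 2017.

\bibitem{Ho} F.-H. Ho. A concavity theorem for the Parisi PDE. arXiv:2606.15432.

\bibitem{ISB} D.~Itkin and L.~S\'anchez-Betancourt. When hedging changes the payoff: option replication with price impact and execution costs. arXiv:2609.36257.

\bibitem{JT} A.~Jagannath and I.~Tobasco. A dynamic programming approach to the Parisi functional. {\em Proceedings of the American Mathematical Society}, 144:3135--3150, 2016.

\bibitem{Kor} N.~Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. {\em Indiana University Mathematics Journal}, 32:603--614, 1983.

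\bibitem{Lop} P.~Lopatto. Full replica symmetry breaking in the Sherrington-Kirkpatrick model. arXiv:2607.11756.

\bibitem{Nad} S.~Nadtochiy. A simple microstructural explanation of the concavity of price impact. arXiv:2001.01860.

\bibitem{NS} L.~Natile and G.~Savar\'e. A Wasserstein approach to the one-dimensional sticky particle system. {\em SIAM Journal on Mathematical Analysis}, 41:1340--1365, 2009.

\bibitem{Pan} D.~Panchenko. A question about Parisi functional. arXiv:math/0412463.

\bibitem{PST} D.~Possama\"i, H.~M. Soner, and N.~Touzi. Large liquidity expansion of super-hedging costs. arXiv:1208.3785.

\bibitem{Said} E.~Said et al. Market impact: a systematic study of the high frequency options market. arXiv:1902.05418.

\bibitem{TEB} B.~T\'oth, Z.~Eisler, and J.-P. Bouchaud. The square-root impact law also holds for option markets. arXiv:1602.03043.

\end{thebibliography}
\end{document}
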